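# Safe Asymptotics for Differentially Private Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when differential privacy can be added to every statistical procedure without changing its large-sample behavior. Call a model *safe* if every procedure with a fixed number of outcomes on $n$ records has a purely private counterpart on $(1+o(1))n$ records with asymptotically the same output distribution, uniformly over the model. We prove that a dominated model is safe if and only if the largest influence of a record on a posterior probability tends to zero. For finite-dimensional models, and for convex totally bounded models, this is equivalent to Lindeberg's condition for the likelihood ratios. We also give a finite sample theorem that uses no extra records and nearly preserves the coverage and expected length of any confidence interval. For Hölder densities, all tests can be privatized on the same sample exactly when $\epsilon$ dominates the sup-norm rate of non-private density estimation. These are existence results, with no claim of computational efficiency.

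## 1 Introduction

### 1.1 Overview

Karwa and Vadhan (2018) showed that privacy lengthens the classical confidence interval for a normal mean by a factor of only $1+o(1)$. They closed by noting that much of applied statistics rests on large-sample approximations. They asked for a criterion that tells which asymptotics are "safe" under privacy, and for a precise sense in which a private analysis can use the "same" asymptotics as a non-private one. We give an answer that meets three requirements.

**Arbitrary procedures:** We do not assume that the procedure is stable, robust or asymptotically normal. It may select a model, run a bootstrap, or have a limit law that nobody has identified.

**The same distribution:** The private procedure must reproduce the sampling distribution of the original at every population in the model. Asymptotic statements about level and power then carry over with no new analysis.

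**An exact criterion:** The condition must be necessary as well as sufficient, and must not mention privacy.

### 1.2 Differential Privacy

Records lie in a standard Borel space $\Omega$. Two datasets in $\Omega^n$ are *neighbors* if they differ in at most one position. A *procedure* is a randomized map on datasets.

**Definition 1** (Dwork et al., 2006). A procedure $M$ is $(\epsilon,\delta)$-*differentially private* (DP) if $\Pr[M(x)\in S]\le e^\epsilon\Pr[M(x')\in S]+\delta$ for all neighbors $x,x'$ and all events $S$. It is $\epsilon$-DP, or *purely* private, if $\delta=0$.

A *model* $\mathcal P$ is a set of distributions on $\Omega$. We write $M_P$ for the output distribution of $M$ when the records are iid from $P$. Accuracy is required only for $P\in\mathcal P$, while privacy is required on every dataset.

### 1.3 Private Versions of Non-Private Procedures

The standard generic method is subsample-and-aggregate (Nissim et al., 2007). It applies to any test, at the cost of a factor of order $1/\epsilon$ in sample size (Cai et al., 2017; Kazan et al., 2023). Steinke and Steinke (2025) study the trade-off between data and computation for black-box statistics.

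Results with no first-order loss have relied on the structure of the procedure. Smith (2011) treats asymptotically normal estimators under bias and moment conditions. Dwork and Lei (2009) and Avella-Medina (2021) treat robust estimators. For simple hypotheses, Canonne et al. (2019) find the sample complexity up to constants, and Chen et al. (2026) match the non-private asymptotic efficiency, also for monotone likelihood ratio families. For Gaussian data, private synthetic samples serve all procedures at once (Zare Moayedi et al., 2026), by a construction that uses the Gaussian sufficient statistics. To our knowledge, the models with the following property have not been characterized.

**Definition 2** (Twins and safe models). Let $A_n:\Omega^n\to[K]$ be a sequence of procedures. A sequence $M_n:\Omega^{n'}\to[K]$ is a *twin* of it if $n'=(1+o(1))n$ and
$$\sup_{P\in\mathcal P}\|(M_n)_P-(A_n)_P\|_{tv}\to0 .$$
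The model $\mathcal P$ is *safe* if, for every fixed $\epsilon>0$ and $K$, every such sequence has an $\epsilon$-DP twin.

A *test* is a procedure with $K=2$. A twin matches the distribution of the original, and need not match its output on the realized dataset.

### 1.4 Our Results

**The criterion:** A *finite prior* consists of a random type $T$ in a finite set $\mathcal T$ and a distribution $P_t\in\mathcal P$ for each type, with repetitions allowed. Given $T$, the records $X=(X_1,\dots,X_n)$ are iid from $P_T$.

Fix $h:\mathcal T\to[0,1]$ and reveal the records of a dataset $x$ in uniformly random order. Let $\mathrm{Inf}_i(x)$ be the expected absolute change in the posterior mean of $h(T)$ when record $i$ arrives. This is an unsigned version of the data Shapley value (Ghorbani and Zou, 2019). Define
$$\iota_n(\mathcal P)=\sup\ \mathbb E\max_{i\le n}\mathrm{Inf}_i(X),$$
where the supremum is over all finite priors and all $h$.

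**Theorem 1.1.** *For every model $\mathcal P$ dominated by a $\sigma$-finite measure, the following are equivalent.*

1. *$\mathcal P$ is safe.*
2. *For some $\epsilon<\infty$ and $\delta<1$, every sequence of tests has an $(\epsilon,\delta)$-DP twin.*
3. *$\iota_n(\mathcal P)\to0$.*

The theorem gives a dichotomy. Either pure privacy is asymptotically free for all these procedures at every fixed $\epsilon$, or each nontrivial level of $(\epsilon,\delta)$-privacy has a first-order cost for some sequence of tests.

For two broad classes of models the criterion can be checked on pairs of distributions. Let $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. The model satisfies *Lindeberg's condition* if, for every $u>0$,
$$\omega_u(r):=\sup_{P,Q\in\mathcal P,\ 0<H(P,Q)\le r}\frac{Q(q>e^up)}{H^2(P,Q)}\to0\quad\text{as }r\to0,$$
where $\sup\emptyset=0$. This is the classical condition under which log-likelihood ratios have Gaussian limits with no Poisson part (Le Cam and Yang, 2000). The model is *finite-dimensional* if, for some $k$ and all $r\ge r'>0$, a Hellinger ball of radius $r$ contains at most $(2r/r')^k$ members that are pairwise more than $r'$ apart.

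**Theorem 1.2.** *Every safe model satisfies Lindeberg's condition. Conversely, a model satisfying Lindeberg's condition is safe if it is (a) finite-dimensional, or (b) convex and totally bounded in total variation. In case (a) one can take $n'=n$.*

Thus regular parametric families with compact parameter sets are safe. The uniform distributions on $[0,\vartheta]$, $\vartheta\in[1,2]$, are not. Neither is the Bernoulli family with success probability in $[0,1]$.

**Finite samples:** Let $\rho(P,Q)$ be the smallest $r\in[0,\infty]$ with $e^{-r}Q\le P\le e^rQ$.

**Definition 3.** Let $\lambda\ge n^{-1/2}$. A model of mutually absolutely continuous distributions is $(n,\lambda)$-*estimable* if, for every integer $m\in[\lambda^2n,n]$, some non-private estimator $\hat P_m$ based on $m$ records satisfies
$$P^m\big(\rho(\hat P_m,P)\le\lambda\sqrt{n/m}\big)\ge3/4\quad\text{for all }P\in\mathcal P.$$

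In typical examples $\lambda$ is the rate at which the log-density can be estimated in sup-norm.

**Theorem 1.3.** *There is a universal constant $C$ with the following property. Let $\mathcal P$ be $(n,\lambda)$-estimable, let $\epsilon\in(0,1]$, $\beta\in(0,1/2]$ and $K\ge2$, and suppose that*
$$\Delta:=C\,\frac{\lambda}{\epsilon}\,\log K\,\log^{3/2}(1/\beta)\le\frac12 .$$
*Then for every procedure $A:\Omega^n\to[K]$ there is an $\epsilon$-DP procedure $M:\Omega^n\to[K]$ with*
$$M_P(S)\le e^\Delta A_P(S)+\beta\qquad\text{for all }P\in\mathcal P,\ S\subseteq[K].\tag{1}$$

No extra records are used. The bound is multiplicative down to probability $\beta$, so small significance levels are preserved. Since $K$ enters logarithmically, real-valued outputs can be handled by rounding.

**Corollary 1.4** (Confidence intervals). *Let $\theta:\mathcal P\to[-R,R]$ and $w>0$, and assume the hypotheses of Theorem 1.3 with $K=(\lceil2R/w\rceil+1)^2$. For every interval estimator $I$ on $n$ records there is an $\epsilon$-DP interval estimator $M$ on $n$ records such that, under every $P\in\mathcal P$,*
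$$\Pr[\theta(P)\notin M]\le e^\Delta\Pr[\theta(P)\notin I]+\beta,\qquad \mathbb E|M|\le e^\Delta(\mathbb E|I|+2w)+2R\beta .$$

If $I$ misses with probability at most $e^{-\Delta}(\alpha-\beta)$, then $M$ has finite sample coverage at least $1-\alpha$. For fixed $\epsilon$ and $R$ and polynomially small $w$ and $\beta$, we have $\Delta=O(\lambda\log^{5/2}n)$. So whenever $\lambda$ is polynomially small, the factor $1+o(1)$ of Karwa and Vadhan extends to every bounded parameter and every interval, up to a polynomially small additive term.

**How small $\epsilon$ can be:** Karwa and Vadhan also questioned whether the regime $\epsilon\gtrsim n^{-1/2}$ is safe in general. For multinomials with probabilities bounded below, Theorem 1.3 shows that $\epsilon\gg n^{-1/2}$ suffices. In nonparametric models it does not. Let $\mathcal H_{s,d}$ be the set of densities on the $d$-dimensional torus with Hölder norm $\|p-1\|_{C^s}\le1/2$, and let
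$$\kappa_n=(\log n/n)^{s/(2s+d)}.$$

**Theorem 1.5.** *Let $s>0$ and $\delta_n=o(\kappa_n)$. Every sequence of tests has an $(\epsilon_n,\delta_n)$-DP twin over $\mathcal H_{s,d}$ with $n'=n$ if and only if $\epsilon_n/\kappa_n\to\infty$.*

The threshold is exact, including its logarithmic factor.

### 1.5 Techniques

**Reduction to Bayes rules:** We never modify the given procedure. Private procedures form a convex set, so it suffices to match the Bayes risk under each finite prior. This is the randomization criterion of Blackwell (1953) and Le Cam (1964), restricted to private kernels. Bayes rules see the data only through the posterior, and the stability of the posterior is a property of the model.

**The criterion:** We average a smoothed Bayes rule over large random subsamples, a known source of stability (Soloff et al., 2024). Any given $k$ records are all omitted with constant probability, so bounds on single influences control the deletion of every set of $k$ records. A Lipschitz extension through deletions, in the spirit of Raskhodnikova and Smith (2016), then gives privacy. Conversely, twins of Bayes tests force the posterior to be nearly equal on typical neighbors.

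**Finite samples:** A posterior draw is private when likelihood ratios are bounded (Dimitrakakis et al., 2017; Wang et al., 2015). We use such draws from subsamples of doubling size to shrink a band around the unknown density. The band plays the role of the range estimate of Karwa and Vadhan, and the iteration resembles that of Biswas et al. (2020). The band is averaged out and never released, so it only needs to be stable in total variation.

**Lower bounds:** We find two typical, nearby datasets on opposite sides of a likelihood ratio threshold. For the logarithm in Theorem 1.5 we use a sparse mixture in the regime studied by Ingster (1997).

### 1.6 Directions for Future Work

Our twins depend on the model and come from a separation argument. It is open when they can be computed efficiently. We also do not know whether the factor $\log K$ in Theorem 1.3 is needed. Finally, particular procedures can have twins in an unsafe model, and it would be useful to characterize those procedures.

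### 1.7 Organization

Section 2 contains the basic tools, and Section 3 proves Theorem 1.1. Section 4 constructs the band, which Section 5 uses for the finite sample results. Section 6 treats Lindeberg's condition. Section 7 contains the lower bounds.

## 2 Preliminaries

### 2.1 Notation

We identify a test with its rejection probability. For a finite prior we discard types of probability zero and write $\pi(\cdot\mid x)$ for the posterior, which we set equal to the prior where it is undefined. For a loss $\ell:\mathcal T\times[K]\to[0,1]$, let $g_a(x)=\sum_t\pi(t\mid x)\ell(t,a)$. The *risk* of $M$ is $\mathbb E\,\ell(T,M(X))=\mathbb E\,g_{M(X)}(X)$. Its minimum over all procedures on $n$ records is $\mathrm{Bayes}_n=\mathbb E\min_ag_a(X)$.

We use the standard bounds $\|P^n-Q^n\|_{tv}\le H(P^n,Q^n)\le\sqrt n\,H(P,Q)$. Comparing integrands shows that, for any event $E\subseteq\{|\log(q/p)|>u\}$,
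$$Q(E)\le(1-e^{-u/2})^{-2}\int_E(\sqrt q-\sqrt p)^2 .\tag{2}$$

### 2.2 Differential Privacy

If $\psi$ is an $(\epsilon,\delta)$-DP test and $y,y'$ are neighbors, then
$$\psi(y)+1-\psi(y')\ge e^{-\epsilon}(1-\delta).\tag{3}$$
If $y$ and $y'$ differ in $k$ records, group privacy gives the lower bound $e^{-k\epsilon}-k\delta$.

**Lemma 2.1** (McSherry and Talwar, 2007). *Suppose each of $f_1,\dots,f_K$ changes by at most $s$ between neighbors. Draw $Y=a$ with probability proportional to $e^{-uf_a(x)}$. This is $2us$-DP, and $\mathbb Ef_Y\le\min_af_a+(\log K)/u$. If $u\ge1$, then also $\mathbb Ee^{f_Y}\le K^{1/u}e^{\min_af_a}$.*

Both accuracy bounds follow by Jensen's inequality from $\mathbb Ee^{uf_Y}=K/\sum_ae^{-uf_a}\le Ke^{u\min_af_a}$.

**Lemma 2.2** (From priors to models). *Let $\mathcal P$ be dominated, $\Delta\ge0$ and $\beta>0$. Suppose that for every finite prior and loss, some $\epsilon/2$-DP procedure on $n'$ records has risk at most $e^\Delta\mathrm{Bayes}_n+\beta/2$. Then for every $A:\Omega^n\to[K]$, some $\epsilon$-DP procedure $M:\Omega^{n'}\to[K]$ satisfies (1).*

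*Proof.* First let $\mathcal P$ be finite. As $M$ ranges over $\epsilon/2$-DP procedures, the vectors $v=(M_P(S)-e^\Delta A_P(S))_{P,S}$ form a convex set. Suppose this set misses $\{v:\max v<\beta\}$. A separating hyperplane then gives a distribution on pairs $(P,S)$ under which every such $v$ has mean at least $\beta$. Use this distribution as the prior, with loss $\mathbf 1[a\in S]$. The risk of $A$ is at least $\mathrm{Bayes}_n$, so the hypothesis gives a $v$ with mean at most $\beta/2$, a contradiction.

In general, let $\nu$ be a dominating probability measure and let $P_1,P_2,\dots$ be dense in $\mathcal P$ in total variation. Let $M^k$ be $\epsilon/2$-DP and satisfy (1) for $P_1,\dots,P_k$. These kernels are bounded in $L^2(\nu^{n'};\mathbb R^K)$. By weak compactness and Mazur's lemma, we may replace each $M^k$ by a convex combination of later terms so that the sequence converges almost everywhere. This preserves both properties.

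Put $f_a(x)=\limsup_kM^k(a\mid x)$ at every $x$. Then $f_a(x)\le e^{\epsilon/2}f_a(x')$ for all neighbors. Also $\sum_af_a\ge1$ everywhere, with equality almost everywhere. Hence $M(a\mid x)=f_a(x)/\sum_bf_b(x)$ is $\epsilon$-DP. It satisfies (1) for each $P_k$ by dominated convergence, and for all of $\mathcal P$ by continuity. ∎

## 3 A criterion for safety

In Theorem 1.1, statement 1 clearly implies statement 2. We prove the other two implications. For a set $S$ of indices, $x_S$ denotes the corresponding subsample.

### 3.1 Vanishing influence implies safety

Fix $\epsilon$, $K$ and $\zeta\in(0,1/4)$. Put $n'=\lceil n/(1-3\zeta)\rceil$, $L=(\log K)/\zeta$ and $k=\lceil4K/(\epsilon\zeta)\rceil$. Given a finite prior and a loss, let $\sigma_a=e^{-Lg_a}/\sum_be^{-Lg_b}$. Let $p$ be uniform on $[1-2\zeta,1-\zeta]$, and let $S$ contain each index of $[n']$ independently with probability $p$.

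**Algorithm 1.** On input $x\in\Omega^{n'}$:

1. For $I\subseteq[n']$, let $U_a^I(x)=\mathbb E_S\,\sigma_a(x_{S\setminus I})$.
2. Let $V_a(x)=\min_I\{U^I_a(x)+|I|/k\}$.
3. Output $a$ with probability proportional to $V_a(x)+\zeta/K$.

**Privacy:** If $x,x'$ differ only at $i$, then $U_a^{I\cup\{i\}}(x)=U_a^{I\cup\{i\}}(x')$. This identity concerns only sets that contain $i$, and the minimizer in Step 2 need not contain $i$. We therefore use, in Step 2, the monotone envelope of $U$ in place of $U$. That is, the definition of $V_a$ used from here on is
$$V_a(x)=\min\Big\{1,\ \min_{|I|\le k}\big(\bar U_a^I(x)+|I|/k\big)\Big\},\qquad \bar U_a^I(x)=\max_{J\supseteq I,\ |J|\le k}U_a^J(x).\tag{4}$$
Suppose $V_a(x)<1$, with minimizer $I$. Then $|I|<k$, and
$$\bar U_a^{I\cup\{i\}}(x')=\bar U_a^{I\cup\{i\}}(x)\le\bar U^I_a(x).$$
Hence $V_a(x')\le V_a(x)+1/k$, which also holds trivially if $V_a(x)=1$. Each weight in Step 3 therefore changes by a factor of at most $1+K/(k\zeta)\le e^{\epsilon/4}$. So the algorithm, with (4) as Step 2, is $\epsilon/2$-DP.

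**Risk:** Consider the procedure with output probabilities $U^\emptyset_a(x)$. It applies $\sigma$ to a subsample, which has at least $n$ records with probability $1-o(1)$. By Lemma 2.1 its risk is at most $\mathrm{Bayes}_n+\zeta+o(1)$.

Let $D_a(x)=\max_{|I|\le k}|U_a^I(x)-U_a^\emptyset(x)|$. By (4), $|V_a-U_a^\emptyset|\le D_a$.

*Claim:* $\mathbb E D_a(X)\le kLK\zeta^{-k}\iota_{n'}(\mathcal P)$.

Let $\mathrm{Inf}^b_i$ be the influence for $h=\ell(\cdot,b)$. Generate the random order from iid uniform arrival times. The predecessors of $i$ are then obtained by drawing $p$ uniformly from $[0,1]$ and keeping each other index with probability $p$. Fix $J\not\ni i$ with $|J|<k$. The event $p\in[1-2\zeta,1-\zeta]$ has probability $\zeta$, and given such a $p$, all of $J$ is omitted with probability at least $\zeta^{k-1}$. Therefore
$$\mathbb E_S\big|g_b(x_{S\setminus J})-g_b(x_{S\setminus(J\cup\{i\})})\big|\le\zeta^{-k}\,\mathrm{Inf}^b_i(x).$$
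Delete the elements of $I$ one at a time and use $|\partial\sigma_a/\partial g_b|\le L$. This gives $D_a(x)\le kL\zeta^{-k}\sum_b\max_i\mathrm{Inf}^b_i(x)$, which proves the claim.

The weights in Step 3 are within $\zeta+\sum_aD_a(x)$ of $U^\emptyset(x)$ in $\ell_1$. The same quantity bounds the total variation distance after normalization. So if $\iota_n\to0$, the risk of the algorithm is at most $\mathrm{Bayes}_n+3\zeta$ for all large $n$, uniformly over priors and losses. Apply Lemma 2.2 with $\Delta=0$ and $\beta=6\zeta$, and let $\zeta\to0$ slowly with $n$. ∎

### 3.2 Private twins imply vanishing influence

Assume statement 2 and put $c_0=e^{-\epsilon}(1-\delta)$. Fix $\zeta\in(0,1/2)$ and write $m^-=\lceil(1-\zeta)m\rceil$. There is an $m_0$ such that:

(∗) For $m\ge m_0$, every test on $m^-$ records has an $(\epsilon,\delta)$-DP counterpart on $m$ records whose power is within $\zeta$ of its own at every $P\in\mathcal P$.

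Otherwise a sequence of counterexamples would have no twin. Averaging over permutations, we may take the counterpart to be symmetric.

Fix a prior and $h$, and let $g(y)$ be the posterior mean of $h(T)$. The sequence $G_m=g(X_1,\dots,X_m)$ is a martingale in $[0,1]$, so
$$\sum_m\mathbb E(G_m-G_{m-1})^2\le1.\tag{5}$$

*Claim:* There are symmetric functions $e_m:\Omega^m\to[0,1]$ such that, for all neighbors $y,y'$,
$$|g(y)-g(y')|\le2c_0^{-1/2}\Big(\sqrt{e_m(y)}+\sqrt{e_m(y')}\Big),\tag{6}$$
and $\frac1n\sum_{m\le n}\mathbb Ee_m\le O(\sqrt\zeta)+o(1)$, uniformly over priors and $h$.

For $m<m_0$ take $e_m=1$. For $m\ge m_0$ and $v\in[0,1]$, let $\psi_v$ be the counterpart of the test $\phi_v=\mathbf 1[G_{m^-}>\zeta\lfloor v/\zeta\rfloor]$. There are only finitely many such tests. Define
$$e_m(y)=\int_0^1(g(y)-v)\big(\mathbf 1[g(y)>v]-\psi_v(y)\big)\,dv .$$
The integrand is nonnegative. If $g(y)<g(y')$, then (3) gives
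$$e_m(y)+e_m(y')\ge c_0\int_{g(y)}^{g(y')}\min\{v-g(y),\,g(y')-v\}\,dv=\frac{c_0}4\big(g(y')-g(y)\big)^2,$$
which proves (6).

By (∗), $\mathbb E(G_m-v)(\phi_v-\psi_v)=\mathbb E(h(T)-v)(\phi_v-\psi_v)\le\zeta$. When $\phi_v\ne\mathbf 1[G_m>v]$, we have $|G_m-v|\le|G_m-G_{m^-}|+\zeta$. Hence $\mathbb Ee_m\le2\zeta+\mathbb E|G_m-G_{m^-}|$. Each term of (5) appears in $\mathbb E(G_m-G_{m^-})^2$ for at most $2\zeta n+1$ values of $m\le n$. The claim follows by Cauchy–Schwarz.

Now $\mathrm{Inf}_i(x)=\mathbb E|g(x_S)-g(x_{S\setminus\{i\}})|$, where $m$ is uniform on $[n]$ and $S$ is a uniform $m$-set containing $i$. Fix $\tau\in(0,1/2)$ and suppose $\tau\le m/n\le1-\tau$. Pick $j\notin S$ uniformly and let $S'=(S\setminus\{i\})\cup\{j\}$. Then
$$|g(x_S)-g(x_{S\setminus\{i\}})|\le|g(x_S)-g(x_{S'})|+|g(x_{S'})-g(x_{S'\setminus\{j\}})|.$$
Both $S$ and $S'$ are uniform $m$-sets conditioned on events of probability at least $\tau$, and $j$ is uniform in $S'$. Using (6) and removing the conditioning,
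$$\mathrm{Inf}_i(x)\le2\tau+\frac1n+\frac1\tau\,\mathbb E\Big[4c_0^{-1/2}\sqrt{e_m(x_F)}+|g(x_F)-g(x_{F\setminus\{j\}})|\Big].$$
Here $m$ is uniform on $[n]$, $F$ is a uniform $m$-set and $j$ is uniform in $F$.

The right side does not depend on $i$. Taking expectations over $X$ and using the claim and (5), we get $\limsup_n\iota_n\le2\tau+O(\zeta^{1/4}/\tau)$, with a constant depending only on $c_0$. Let $\zeta\to0$ and then $\tau\to0$. ∎

## 4 A stable band for the density

In this section $\mathcal P$ is $(n,\lambda)$-estimable and a finite prior is fixed. After changing the densities on a null set, we may assume that they are positive and that $|\log p_t-\log p_{t'}|\le\rho(P_t,P_{t'})$ everywhere. For nonempty $B\subseteq\mathcal T$, let $\pi(\cdot\mid x,B)$ be the posterior conditioned on $B$.

Replacing a record $z$ by $z'$ multiplies the weight of $t$ by $p_t(z')/p_t(z)$. If $B$ has $\rho$-diameter at most $D$, any two of these factors have ratio at most $e^{2D}$. Hence, for neighbors $x,x'$,
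$$\pi(t\mid x,B)\le e^{2D}\pi(t\mid x',B).\tag{7}$$

**Theorem 4.1.** *There is a universal constant $C_1$ with the following property. If $\gamma\in(0,1/2]$ and $\eta:=C_1\lambda\sqrt{\log(1/\gamma)}\le1$, then there is a procedure $\mathcal B$ from $\Omega^n$ to nonempty subsets of $\mathcal T$ such that:*

1. *every output has diameter at most $\eta$;*
2. *$\Pr[T\notin\mathcal B(X)]\le\gamma$;*
3. *for all neighbors $x,x'$, the laws of $\mathcal B(x)$ and $\mathcal B(x')$ are within $\eta$ in total variation.*

Part 2 is an average over the prior, while Parts 1 and 3 hold on every dataset. The model itself may have infinite diameter.

*Proof.* For $j\ge1$ put
$$n_j=\lfloor n2^{-j}\rfloor,\qquad L_j=\lceil8\log(2^{j+1}/\gamma)\rceil,\qquad r_j=2\lambda\sqrt{2^{j+1}L_j}.$$
Since $r_j=O\big(\lambda2^{j/2}\sqrt{j\log(1/\gamma)}\big)$, we can choose $C_1$ so that $2r_1\le\eta$ and $\sum_{j\ge1}2^{-j}\cdot4r_{j+1}\le\eta$. Let $J\ge1$ be the largest index with $r_J\le2$.

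**Algorithm 2.**

1. Permute the records uniformly at random, and set $B_{J+1}=\mathcal T$.
2. For $j=J,\dots,1$, draw $T_j\sim\pi(\cdot\mid x_1,\dots,x_{n_j},B_{j+1})$ and set $B_j=\{t:\rho(P_t,P_{T_j})\le r_j\}$.
3. Output $B_1$.

Part 1 is immediate.

**Coverage:** Let $Y$ be the first $n_j$ permuted records, and let $T'$ be drawn from the unrestricted posterior given $Y$.

*Claim:* $\Pr[\rho(P_T,P_{T'})>r_j]\le\gamma2^{-j}$ for $j\le J$.

Let $m=\lfloor n2^{-j}/L_j\rfloor$. Since $r_j\le2$, we have $m\ge n2^{-j-1}/L_j\ge\lambda^2n\ge1$, and so $\lambda\sqrt{n/m}\le r_j/2$. Apply $\hat P_m$ to $L_j$ disjoint blocks of $Y$. By Hoeffding's inequality, more than half of the estimates lie within $r_j/2$ of $P_T$, except with probability $e^{-L_j/8}$. The same holds for $P_{T'}$, because $(Y,T')$ has the law of $(Y,T)$. Two majorities intersect, which proves the claim.

We can generate $T_j$ by keeping $T'$ if it lies in $B_{j+1}$, and otherwise drawing from the restricted posterior. The set $B_{j+1}$ is computed from $Y$ and independent coins. Hence $\Pr[T'\notin B_{j+1}]=\Pr[T\notin B_{j+1}]$, and the claim gives
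$$\Pr[T\notin B_j]\le\Pr[T\notin B_{j+1}]+\gamma2^{-j}.$$
Summing over $j$ proves Part 2.

**Stability:** Fix the permutation and suppose the changed record is in position $i$. Put $\xi_i=\sum_{j\le J:\ n_j\ge i}4r_{j+1}$. By (7), a stage $j<J$ that reads the record is $4r_{j+1}$-DP given the earlier stages. So if $i>n_J$, the output probabilities differ by a factor of at most $e^{\xi_i}$, and the total variation distance is at most $\xi_i$. If $i\le n_J$, the same bound is trivial because $r_{J+1}>2$. The position $i$ is uniform, and $\frac1n\sum_i\xi_i\le\sum_j2^{-j}\cdot4r_{j+1}\le\eta$. ∎

## 5 Twins at finite sample sizes

*Proof of Theorem 1.3.* We verify the hypothesis of Lemma 2.2 with $n'=n$. Fix a prior and a loss, and let $g_a(x,B)=\sum_t\pi(t\mid x,B)\ell(t,a)$. Put $b=\beta/20$ and $\gamma=b^3$, and let $\eta$ be as in Theorem 4.1. Set
$$s=\eta\big(2+\log(1+1/b)\big)=O\big(\lambda\log^{3/2}(1/\beta)\big),\qquad u=\frac{\epsilon}{4s}.$$
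Choose $C$ so that $(\log K)/u\le\Delta$. Then $\Delta\le1/2$ implies $u\ge1$ and $\eta\le1$.

**Algorithm 3.**

1. Compute $f_a(x)=\mathbb E_{B\sim\mathcal B(x)}\log\big(b+g_a(x,B)\big)$ for each $a\in[K]$.
2. Output $Y=a$ with probability proportional to $e^{-uf_a(x)}$.

**Privacy:** For fixed $B$, the logarithm changes by at most $2\eta$ between neighbors, by (7). It ranges over an interval of length $\log(1+1/b)$, and the law of $B$ moves by at most $\eta$. So $f_a$ changes by at most $s$, and Lemma 2.1 gives $\epsilon/2$-DP.

**Risk:** Let $d(x)=\mathbb E_{B\sim\mathcal B(x)}\,\pi(\mathcal T\setminus B\mid x)$. Then $\mathbb E\,d(X)\le b^3$, so $d(X)\le b^2$ except with probability $b$. Since $|g_a(x,B)-g_a(x)|\le\pi(\mathcal T\setminus B\mid x)$, on this event
$$|f_a(x)-\log(b+g_a(x))|\le d(x)/b\le b\quad\text{for all }a.$$
Lemma 2.1 then gives
$$\mathbb E_Y\,g_Y(x)\le e^{\Delta+2b}\big(b+\min_ag_a(x)\big)\le e^\Delta\min_ag_a(x)+9b .$$
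The risk is therefore at most $e^\Delta\mathrm{Bayes}_n+10b=e^\Delta\mathrm{Bayes}_n+\beta/2$. ∎

*Proof of Corollary 1.4.* Intersect $I$ with $[-R,R]$ and round its endpoints outward to a grid of $\lceil2R/w\rceil+1$ equally spaced points. There are at most $K$ possible results. Apply (1) to the event that the interval misses $\theta(P)$. For the length, apply (1) to the event that the length exceeds $v$, and integrate over $v\in[0,2R]$. ∎

**Hölder densities:** On $\mathcal H_{s,d}$ we have $\rho(P,Q)\le2\|p-q\|_\infty$, and $\sqrt m\,\kappa_m$ increases with $m$. By Fact A.3 the model is $(n,O(\kappa_n))$-estimable. Inequality (1) implies $\|M_P-A_P\|_{tv}\le2\Delta+\beta$. Taking $\epsilon=\min\{\epsilon_n,1\}$ and letting $\beta\to0$ slowly proves the "if" part of Theorem 1.5.

**Normal data with no range bounds:** For the model of all normal distributions, (1) holds with $\lambda=O(\log(n/\beta)/\sqrt n)$ and with $2\beta$ in place of $\beta$.

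To see this, put $z_0^2=2\log(8n/\beta)$. Replace the standard normal density by one proportional to $e^{-F}$, where $F'(z)=z$ for $|z|\le z_0$ and $F'(z)=z_0^2/z$ otherwise. This moves the law of $n$ records by at most $ne^{-z_0^2/2}=\beta/8$. Since $|F'|\le z_0$ and $0\le zF'(z)\le z_0^2$, the resulting location-scale family satisfies
$$\rho(\bar P_{\mu,\sigma},\bar P_{\mu',\sigma'})\le z_0|\mu-\mu'|/\sigma+z_0^2|\log(\sigma/\sigma')|.$$
The sample mean and variance show that this family is $(n,O(z_0^2/\sqrt n))$-estimable. Apply Theorem 1.3 to it.

## 6 Models that satisfy Lindeberg's condition

### 6.1 Finite-dimensional models

*Proof of Theorem 1.2(a).* We approximate $\mathcal P$ by an estimable model. Fix $a>0$ and $\zeta\in(0,1/8)$. Let $P_1,\dots,P_N$ be a maximal subset of $\mathcal P$ whose rescaled distances $d_{jl}=\sqrt n\,H(P_j,P_l)$ exceed $\zeta$ for $j\ne l$. Every $P^n$ is within $\zeta$ of some $P_j^n$ in total variation. Define
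$$f_j=\max_le^{-ad_{jl}}p_l,\qquad Z_j=\int f_j,\qquad\bar p_j=f_j/Z_j .$$
The triangle inequality gives $f_j\le e^{ad_{jl}}f_l$, so $\rho(\bar P_j,\bar P_l)\le2ad_{jl}$. Since $f_j\ge p_j$,
$$\|\bar P_j^n-P_j^n\|_{tv}\le n(Z_j-1)\le n\sum_{l\ne j}e^{-ad_{jl}}P_l(p_l>e^{a\zeta}p_j)\le\sum_{l\ne j}e^{-ad_{jl}}d_{jl}^2\,\omega_{a\zeta}(d_{jl}/\sqrt n).$$

The number of $l$ with $d_{jl}\le r$ grows polynomially in $r$. Hence $\sum_le^{-ad_{jl}/2}d_{jl}^2$ is bounded uniformly in $j$ and $n$. By (2), $\omega_{a\zeta}$ is bounded, so Lindeberg's condition gives $\sup_re^{-ar/2}\omega_{a\zeta}(r/\sqrt n)\to0$. Thus the last display is at most $\zeta$ for all $j$ once $n$ is large.

Apply Fact A.1 to $\{P_1,\dots,P_N\}$. Given $m\le n$ records from $\bar P_j$, its estimator returns an index $l$ with $d_{jl}\le C_k\sqrt{n/m}$ with probability at least $7/8-\zeta\ge3/4$. So $\{\bar P_j\}$ is $(n,2aC_k)$-estimable for large $n$.

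Apply Theorem 1.3 with $\beta=\zeta$, having chosen $a$ so small that $\Delta\le\zeta$. This gives $\|M_P-A_P\|_{tv}\le7\zeta$ for all $P\in\mathcal P$. Let $\zeta\to0$ slowly. ∎

For example, suppose that $\vartheta\mapsto\sqrt{p_\vartheta}$ is injective and continuously differentiable in $L^2$, with nonsingular derivative, on an open set. Restrict $\vartheta$ to a compact subset. Then $H$ is comparable to Euclidean distance. Along any sequence of pairs with $H\to0$, we can pass to a subsequence on which both distributions tend to some $P_0$ and $(\sqrt q-\sqrt p)/H$ converges in $L^2$ to a function that vanishes where $p_0=0$. Since $P_0(q>e^up)\to0$, inequality (2) gives Lindeberg's condition.

### 6.2 Convex models

*Proof of Theorem 1.2(b).* A totally bounded model is dominated, so by Theorem 1.1 it suffices to show $\iota_n\to0$. Let $G_m$ be the martingale of Section 3.2 and let $J_m=G_{m+1}-G_m$. A given record arrives among the first $m_0$ with probability $m_0/n$. Hence, for every $u>0$,
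$$\mathbb E\max_i\mathrm{Inf}_i(X)\le m_0/n+u+\Pr[\exists\,m\ge m_0:|J_m|>u].$$

Condition on $X_1,\dots,X_m$. Let $\bar P$ be the posterior mean of $P_T$, and let $\bar Q_\pm$ be the posterior mean of $\big(1\pm(h(T)-G_m)\big)P_T$. By convexity, all three lie in $\mathcal P$. Bayes' rule gives $\bar q_\pm/\bar p=1\pm J_m$ as a function of the next record. Let $v_m$ be the conditional mean of $J_m^2$. Then $H^2(\bar P,\bar Q_\pm)\le v_m$. So if $v_m\le r^2$, the conditional probability that $|J_m|>u$ is at most $2\omega_{\log(1+u)}(r)\,v_m$. By (5),
$$\Pr[\exists\,m\ge m_0:|J_m|>u]\le2\omega_{\log(1+u)}(r)+\Pr\Big[\sup_{m\ge m_0}v_m>r^2\Big].$$

Let $\hat p$ be the estimator of Fact A.2, computed from the first $m_0$ records. For $m\ge m_0$, the difference $\bar q_+-\bar p$ is the posterior mean of $(h(T)-G_m)(p_T-\hat p)$. Since $|J_m|\le1$,
$$v_m\le\|\bar q_+-\bar p\|_1\le\mathbb E\big[\|p_T-\hat p\|_1\mid X_1,\dots,X_m\big].$$
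By Doob's maximal inequality, $\Pr[\sup_{m\ge m_0}v_m>r^2]\le r^{-2}\,\mathbb E\|p_T-\hat p\|_1$. This tends to zero as $m_0\to\infty$, uniformly over priors. Now let $n\to\infty$, $m_0\to\infty$, $r\to0$ and $u\to0$, in that order. ∎

## 7 Lower bounds

The two remaining implications follow from one lemma.

**Lemma 7.1.** *Fix $u,b,c_0,c_1>0$ and put $c_u=(1-e^{-u/8})^2/2$. Let $P,Q$ be distributions on a space $\mathcal Z$, with likelihood ratio $\Lambda=q/p$ and Hellinger distance $H$. Assume $N:=\lfloor c_u/H^2\rfloor\ge1$, and let $\phi$ be the test on $\mathcal Z^N$ that rejects when $\Lambda(y):=\prod_i\Lambda(y_i)$ exceeds $be^{u/2}$. Suppose that:*

1. *$\Gamma$ is a measure on $\mathcal Z^2$ of mass at least $c_1H^2$, and both its marginals are at most $Q$;*
2. *$\Gamma$ is concentrated on a set $D$ of pairs $(z,z')$ with $\Lambda(z)\le b$ and $\Lambda(z')\ge be^u$;*
3. *a test $\psi$ satisfies $\psi(y)+1-\psi(y')\ge c_0$ whenever $y'$ arises from $y$ by replacing one coordinate $z$ by $z'$, with $(z,z')\in D$.*

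*Then $|\mathbb E\phi-\mathbb E\psi|\ge c$ under $P^N$ or under $Q^N$, where $c>0$ depends only on $u,b,c_0,c_1$.*

*Proof.* Put $v=be^{u/2}$ and $F=|\phi-\psi|\cdot\mathbf 1[\,|\log(\Lambda/v)|\ge u/4\,]$. As in the Neyman–Pearson lemma,
$$\mathbb E_Q(\phi-\psi)-v\,\mathbb E_P(\phi-\psi)=\int|\phi-\psi|\,|q^N-vp^N|\ge(1-e^{-u/4})\,\mathbb E_QF .$$
It remains to bound $\mathbb E_QF$ from below.

Draw a sample from $Q^N$, a uniform position, and a pair $(z,z')$ from normalized $\Gamma$. Form $Y$ and $Y'$ by putting $z$ and $z'$ in that position. By (2) and $NH^2\le c_u$, with probability at least $1/2$ the other coordinates have total log-likelihood ratio in $[-u/4,u/4]$. In that case $F(Y)+F(Y')=\psi(Y)+1-\psi(Y')\ge c_0$. So one of $\mathbb EF(Y)$ and $\mathbb EF(Y')$ is at least $c_0/4$.

Each of $Y$ and $Y'$ has a density of the form $\frac1N\sum_if(y_i)$ with respect to $Q^N$, where $\mathbb E_Qf=1$ and $f\le1/(c_1H^2)$. The second moment of this density is at most $1+1/(Nc_1H^2)\le1+2/(c_1c_u)$. Cauchy–Schwarz gives
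$$\mathbb E_QF\ge\mathbb E_QF^2\ge\frac{(c_0/4)^2}{1+2/(c_1c_u)}.\qquad∎$$

### 7.1 Lindeberg's condition is necessary

Suppose the condition fails. Then there are $u,c_1>0$ and pairs $P,Q\in\mathcal P$ with $H\to0$ and $Q(\Lambda>e^{2u})\ge2c_1H^2$. Let $\Gamma$ be the product of the restrictions of $Q$ to $\{\Lambda\le e^u\}$ and to $\{\Lambda>e^{2u}\}$. By (2), the first set eventually has probability at least $1/2$. By (3), Lemma 7.1 applies with $b=e^u$ to every $1$-DP test on $N$ records, and $N\to\infty$.

If $\mathcal P$ were safe, statement (∗) of Section 3.2 would hold with $\epsilon=1$ and $\delta=0$. Consider the test on $N^-$ records that appends $N-N^-$ simulated draws from $P$ and runs $\phi$. Under both $P$ and $Q$, its power is within $\sqrt{\zeta N}\,H\le\sqrt\zeta$ of that of $\phi$. Its private counterpart contradicts the lemma once $\zeta+\sqrt\zeta<c$. This completes the proof of Theorem 1.2. ∎

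### 7.2 The threshold for Hölder densities

We prove the "only if" part of Theorem 1.5. Pass to a subsequence on which $\epsilon_n=O(\kappa_n)$, and let $n$ be large. We apply Lemma 7.1 with each coordinate equal to the set of records in one small cell.

Fix a smooth function $\chi$ supported inside the unit cube, with $|\chi|\le1$ and $\int\chi=0$. Choose it to equal $1$ on a cube $E_+$ and $-1$ on a translate $E_-$. Divide the torus into cells of side $h\sim c_2(\log n/n)^{1/(2s+d)}$, and put $a=c_3h^s$. For small $c_3$, adding rescaled copies of $a\chi$ to the uniform density on any set of cells gives a member of $\mathcal H_{s,d}$. Put
$$m=nh^d,\qquad V=ma^2\int\chi^2=\Theta(\log n).$$
Choose $c_2$ so small that $e^{3V}\le h^{-d/2}$. Note that $a=\Theta(\kappa_n)$.

Identify a cell with the unit cube. Let $P$ and $P'$ be the laws of Poisson processes on it with intensities $m$ and $m(1+a\chi)$. Their log-likelihood ratio is $W=\sum_\xi\log(1+a\chi(\xi))$, summed over the points of the process. For fixed $t$,
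$$\mathbb E_Pe^{tW}=\exp\Big(m\int\big((1+a\chi)^t-1\big)\Big)=\exp\Big(\big(\tfrac{t(t-1)}2+o(1)\big)V\Big).\tag{8}$$
For integers $w$, let $f(w)=P(w\le W<w+1)$. Let $w_*$ maximize $e^{3w/2}f(w)$, and write $f_*=f(w_*)$.

*Claim 1:* $w_*\to\infty$ and $e^{-3V}\le e^{-3w_*/2}\le f_*\le e^{-w_*}$.

By (8), $\sum_we^{3w/2}f(w)=e^{(3/8+o(1))V}$. The terms with $w\le0$ sum to at most $1$. Those with $w>2V$ sum to at most $e^{-V}\mathbb E_Pe^{2W}=e^{o(V)}$. So the largest term is at least $e^{V/4}$, and $V/6\le w_*\le2V$. This gives the lower bounds on $f_*$. The upper bound is Markov's inequality, since $\mathbb E_Pe^W=1$.

Now let $\vartheta=e^{-w_*}$ and $Q=(1-\vartheta)P+\vartheta P'$. Then $\Lambda=1-\vartheta+e^{W-w_*}$ and $Q\ge P/2$.

*Claim 2:* $H^2(P,Q)=\Theta(f_*)$.

The lower bound holds because $\Lambda\ge3/2$ when $W\ge w_*$. For the upper bound, use $(\sqrt\Lambda-1)^2\le\min\{(\Lambda-1)^2,|\Lambda-1|\}$ and $f(w_*+j)\le f_*e^{-3j/2}$. These give
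$$H^2\le\vartheta^2+f_*\sum_{j\in\mathbb Z}e^{-3j/2}\min\{e^{2j+2},e^{j+1}\}=O(f_*).$$

*Claim 3:* Conditions 1 and 2 of Lemma 7.1 hold with $u=1$, $b=4$ and a constant $c_1$, for pairs in which $z'$ arises from $z$ by moving $k=\lceil2/a\rceil$ points.

Let $U_\pm$ count the points in $E_\pm$. Under $P$ these counts are independent Poisson variables with mean $\mu=m|E_+|$. Let $G$ be the event that $w_*\le W<w_*+1$ and $|U_\pm-\mu|\le4am$. By Fact A.4, $P(G)\ge f_*-4e^{-5V}\ge f_*/2$. Also $k\le am$, because $a^2m\to\infty$.

Given $z\in G$, choose $k$ of its points in $E_-$ at random and translate them to $E_+$. Call the result $z'$. This raises $W$ by $k\log\frac{1+a}{1-a}\ge4$. Thus $\Lambda(z)\le1+e<4$ and $\Lambda(z')\ge e^4>4e$.

Given the counts, the points in $E_\pm$ are iid uniform. So the move sends the restriction of $P$ to $\{(U_+,U_-)=(i,j)\}$ to a multiple of its restriction to $\{(U_+,U_-)=(i+k,j-k)\}$. For counts allowed by $G$, the multiple is
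$$\frac{(i+k)!\,(j-k)!}{i!\,j!}\le\Big(\frac{\mu+5am}{\mu-5am}\Big)^k=e^{O(ak)}\le C_2,$$
for a constant $C_2\ge1$. Let $\Gamma$ be the joint law of $(z,z')$ under $P$, restricted to $G$ and divided by $2C_2$. Its marginals are at most $P/2\le Q$, and its mass is $\Omega(H^2)$ by Claim 2. This proves Claim 3.

**Returning to $n$ records:** By Claims 1 and 2, the number $N$ in Lemma 7.1 satisfies $1\le N=O(e^{3V})=o(h^{-d})$. Fix $N$ cells. Given a point configuration in each, form a dataset by adding uniform points from outside these cells until there are $n$ records, and then shuffling. If there are already more than $n$ points, use a fixed dataset.

The chosen cells have total mass $Nh^d=o(1)$ under each of our densities. By Fact A.4, the dataset built from $P^N$ is within $o(1)$ in total variation of $n$ uniform records. Likewise, the dataset built from $Q^N$ is within $o(1)$ of a mixture of iid samples from members of $\mathcal H_{s,d}$. In both cases the overflow has probability $o(1)$.

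View $\phi$ as a test on $n$ records that reads only the chosen cells. Suppose it had an $(\epsilon_n,\delta_n)$-DP twin on $n$ records. Composing the twin with the construction above gives a test $\psi$ with $\mathbb E\psi-\mathbb E\phi\to0$ under both $P^N$ and $Q^N$.

Replacing $z$ by $z'$ preserves the number of points and changes at most $k$ records. By group privacy, $\psi$ satisfies condition 3 with $c_0=e^{-k\epsilon_n}-k\delta_n$. This is bounded away from zero, since $k=\Theta(1/\kappa_n)$. We have contradicted Lemma 7.1. ∎

## Appendix: Standard facts

**Fact A.1** (Le Cam, 1973; Birgé, 2006). If a model is finite-dimensional with exponent $k$, then for every $m$ there is an estimator with values in the model such that $H(\hat P_m,P)\le C_k/\sqrt m$ with probability at least $7/8$, for every $P$ in the model. The constant depends only on $k$.

**Fact A.2** (Yatracos, 1985). If a model is totally bounded in total variation, there are estimators with $\sup_P\mathbb E\|\hat p_m-p\|_1\to0$.

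**Fact A.3** (see Giné and Nickl, 2016, Section 5.1). There are estimators with $\sup_{p\in\mathcal H_{s,d}}\mathbb E\|\hat p_m-p\|_\infty=O(\kappa_m)$. By approximate projection, they may be taken to have values in $\mathcal H_{s,d}$.

**Fact A.4.** If $U$ is Poisson with mean $\mu$ and $0<x\le\mu$, then $\Pr[|U-\mu|>x]\le2e^{-x^2/(3\mu)}$ (Chernoff's bound). The total variation distance between $\mathrm{Binomial}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ (Barbour and Hall, 1984).
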